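# Bounding Time Makes One-Clock Recursive Timed Games Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restricting attention to a bounded amount of time makes several undecidable problems of real-time verification decidable. Krishna, Manasa and Trivedi showed that it does not do so for recursive timed automata. We ask the opposite question: can a time bound make a decidable problem about these automata undecidable? It can. Two-player reachability games on recursive timed automata with one clock are decidable, but we show that they become undecidable when the target must be reached by a fixed deadline. The reduction passes the clock by value and uses unbounded recursion. The best previous result needed three clocks. We also locate the boundary. With one variable and a known bound on the depth of recursion, time-bounded games are decidable. With two clocks, both always passed by value, they are undecidable at depth three.

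## 1 Introduction

Recursive state machines [1] model sequential programs with procedure calls, and timed automata [2] model finite-state systems with clocks. The *recursive timed automata* (RTAs) of Trivedi and Wojtczak [18] combine the two. At a call, each clock is passed either *by reference*, so that the caller sees what the callee did to it, or *by value*, so that it is restored on return. An RTA is *glitch-free* if no call mixes the two mechanisms. Every one-clock RTA is glitch-free. Reachability games are undecidable for general RTAs and decidable for glitch-free ones [18].

Ouaknine and Worrell [16] proposed bounding time as a general way to regain decidability. Krishna, Manasa and Trivedi [11, 12] tested this proposal on RTAs and on their extension to *recursive hybrid automata* (RHAs). They proved that time-bounded games are undecidable for RTAs with three clocks and mixed calls, and for glitch-free RHAs with four stopwatches. In both classes the games were already undecidable without the time bound.

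We study the classes where they were not. For ordinary timed games a deadline is harmless, because one extra clock measures it. In an RTA that clock must be passed by reference, even through calls that pass everything else by value. Glitch-freeness is then lost. The next example shows that the deadline really does see more than the clock regions.

**Example 1.** The first player waits for a time $\tau\in[0,1]$ of his choice, so that $x=\tau$. His opponent then chooses, in zero time, between two continuations. One idles for one time unit. The other makes two calls, by value, to a procedure that waits until $x=1$. The worst total time is $\max(\tau+1,\ \tau+2(1-\tau))$. Its minimum $3/2$ is attained only at $\tau=1/2$. Without calls, optimal times from the zero valuation are integers or infinite [10].

**Contributions.** We show that time-bounded reachability games are undecidable for RTAs with a single clock. We then show that unbounded recursion is necessary for this: the games are decidable for one-variable RHAs with a known bound on the depth of calls. A second clock makes them undecidable again, even for glitch-free hierarchical RTAs. Table 1 gives the resulting classification.

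| Glitch-free RTA games | No deadline | Deadline, bounded depth | Deadline, unbounded depth |
|---|---|---|---|
| One clock | D [18] | **D** | **U** |
| Two or more clocks | D [18] | **U** | **U** |

*Table 1. D is decidable and U is undecidable. Bold entries are proved here.*

Table 2 of [11] and Table 1 of [12] list time-bounded games as decidable for glitch-free RTAs and for glitch-free automata with at most two stopwatches. The region arguments given or cited there concern games without a deadline. If the bound constrains the duration of the run to the target, as in those papers' definition of time-bounded reachability, our results refute these two entries.

**Related work.** Repeating a call that waits for a clock to reach 1 is a basic device of [11, 12]. There the time so spent accumulates in another clock and is tested by a guard. In our one-clock reduction it can be tested only once, from one side, by the deadline.

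Letting the opponent verify a linear relation through the accumulated cost goes back to work on weighted timed games [6, 4]. Guilmant, Ouaknine, Vialard and Wuttke [9] proved the value problem undecidable for such games with two clocks and bounded duration. Our two-clock reduction adapts their encoding and their way of turning the opponent's delays against him. We have no weights, so the cost must be the duration itself.

The one-clock reduction uses three known ideas. Post's problem is encoded by nonnegative linear maps, as for probabilistic automata [3]. A word stored on the call stack is evaluated through the exits, as in [7]. One-sided errors are caught by a final check, as for lossy counter machines [13].

One-clock weighted timed games without calls are decidable [5, 15]. From [5] we take the idea of comparing with a game where nobody waits and removing waiting locations one at a time. A call, however, acts on the values of its return ports by a piecewise affine operator, which can for instance average them. We handle such operators by a convexity argument.

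**Organization.** Sections 2 and 3 give the definitions and state the results. Section 4 contains the two reductions and Section 5 the decision procedure.

## 2 Preliminaries

### 2.1 Reachability Games with a Deadline

An *arena* is a transition system whose moves have nonnegative real durations and whose states are divided between two players, Achilles and Tortoise. The owner of the current state chooses the next move, knowing the whole history.

Given a set of final states, Achilles *wins within time $\beta$* if he has a strategy under which every maximal run reaches a final state after a total duration of at most $\beta$. He loses every run that never reaches a final state, whether it is blocked or infinite. The *optimal time* is the infimum of these $\beta$. As usual, the pairs (state, remaining time) from which he wins form the least set that contains the targets and is closed under controllable predecessors.

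### 2.2 Semilinear Sets

A set or function is *semilinear* if it is first-order definable in $(\mathbb R,+,<,1)$. This theory has effective quantifier elimination [8]. Hence the domain of a semilinear function can be effectively partitioned into finitely many relatively open convex polyhedra, on each of which the function is affine with rational coefficients.

A *cell* is a point or an open interval. Taking sections of the polyhedra gives the following.

**Fact 1.** For a semilinear function $f(x,d)$ with $x\in\mathbb R$, one can compute $N\in\mathbb N$ and a finite $\Sigma\subset\mathbb Q$ with this property. For every real tuple $d$, the domain of $f(\cdot,d)$ splits into at most $N$ cells, on each of which $f(\cdot,d)$ is affine with slopes in $\Sigma$.

## 3 Recursive Hybrid Automata

We use the model of [11].

### 3.1 Syntax

An RHA has finitely many variables and finitely many *components*. A component has *nodes*, some of which are *entries* or *exits*, and *boxes*. A box $b$ is mapped to a component and specifies the variables it passes by value. It has a *call port* $(b,en)$ for every entry $en$ of that component, and a *return port* $(b,ex)$ for every exit $ex$.

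Nodes and ports are *locations*. A location has an invariant and gives each variable a rate in $\mathbb N$. Locations of one component are joined by edges, each with a guard and a set of variables to reset. No edge leaves a call port or an exit. Guards and invariants are conjunctions of comparisons of a variable with an integer.

An RTA is an RHA in which every rate is 1. An RHA is *hierarchical* if its call graph is acyclic.

### 3.2 Semantics

A configuration consists of a *context*, a location, and a valuation satisfying the location's invariant. The context is a stack of pairs (box, valuation). There are three kinds of move.

1. From a call port $(b,en)$, the box and the current valuation are pushed, and control passes to $en$ in zero time.
2. From an exit $ex$, the top pair $(b,\nu)$ is popped, and control passes to $(b,ex)$ in zero time. The variables that $b$ passes by value are restored from $\nu$.
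3. From any other location, some time $t\ge0$ passes within the invariant. An edge whose guard then holds is taken, and its resets are applied.

An RHA has *context bound $K$* if no reachable context is longer than $K$. Every hierarchical RHA has a context bound.

### 3.3 The Time-Bounded Reachability Game Problem

An instance consists of an RHA, a partition of its locations between the players, an initial node, a set $F$ of final locations, and a deadline $T\in\mathbb N$. Play starts with the empty context and the zero valuation. The question is whether Achilles wins within time $T$.

**Theorem 1.** *The time-bounded reachability game problem is undecidable for*

1. *RTAs with one clock, and*
2. *hierarchical RTAs with two clocks and context bound 3.*

*Both results hold for the fixed deadline $T=513$, with every box passing all clocks by value. In the first case it is also undecidable whether the optimal time is less than 513.*

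**Theorem 2.** *The time-bounded reachability game problem is decidable for RHAs with one variable and a given context bound. The times $\beta\in[0,T]$ within which Achilles wins form a computable, possibly empty, interval with rational endpoints.*

Our notion of winning follows [12]. In [11], Achilles must also bound the number of moves in advance. His winning strategies in Section 4 do so, so Theorem 1 holds under either convention.

## 4 Undecidability Results

In this section there are no invariants and all clocks are passed by value. Locations belong to Achilles unless stated otherwise. He is *prompt* if he delays only where a guard forces him to or where the strategy we describe says so. Both reductions use the following gadgets.

- The component $\mathit{Wait}_z$ has a single edge, with guard $z=1$.
- The component $\mathit{Ask}$ has an unguarded edge that resets $x$ and leads to a node of Tortoise. From there, two edges with guard $x=0$ lead to exits *go* and *check*. Thus Tortoise announces one bit, cannot spend time doing so, and leaves the caller's clocks unchanged.
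- To *idle $k$* is to take an unguarded edge that resets $x$, and then an edge with guard $x=k$ that resets $x$. This takes at least $k$, and exactly $k$ if Achilles is prompt.

### 4.1 RTA with One Clock

**Lemma 1.** *From an instance of Post's correspondence problem one can compute a game on a one-clock RTA with the following properties. If the instance has a solution, the optimal time is less than 513. Otherwise Achilles does not win within time 513.*

*Proof.* Achilles will store clock values $1-a_0,1-a_1,\dots$ on the stack. While the stack is unwound, calls to $\mathit{Wait}_x$ can add a nonnegative integer combination of the $a_n$ to the duration. The time $1-a_n$ spent before the latest call supplies one negative coefficient. We first express Post's problem by inequalities of this restricted form.

**Encoding words.** Let the instance consist of pairs $(\alpha_j,\beta_j)$ of nonempty words over $\{1,2\}$; solvability is undecidable [17]. An *operation* is $(u,b)$ or $(v,b)$ with $b\in\{1,2\}$. Write pair $j$ as the operations $(u,b)$ for the letters of $\alpha_j$, followed by the operations $(v,b)$ for the letters of $\beta_j$. Let $\mathcal L$ be the regular language of nonempty concatenations of these sequences.

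Fix a word of $\mathcal L$ of length $K$, and put $u_0=v_0=r_0=\frac12$. To *give digit $b$* to a number $z$ is to replace it by $(z+b)/4$. In step $k$, the number named by the $k$th operation is given that operation's digit, $r$ is given digit 1, and the third number is unchanged.

All these numbers stay in $(\frac13,\frac23)$, and $r_K=\frac13+\frac16 4^{-K}$. The base-4 expansions of $u_K$ and $v_K$ are the two concatenated words, reversed and followed by a 2. Both numbers are multiples of $\frac12 4^{-K}$. So $u_K=v_K$ if the word describes a solution, and $|u_K-v_K|\ge\frac12 4^{-K}$ otherwise.

Let $N=6K+5$. Define $z_n$ and $a_n^*$, for $0\le n\le N$, by

$$(z_{6k},\dots,z_{6k+5})=(u_k,\,1-u_k,\,v_k,\,1-v_k,\,r_k,\,1-r_k),\qquad a^*_n=2^{1-n}z_n .$$

Then $1=a_0^*>a_1^*>\dots>a_N^*>0$. If $z'=(z+b)/4$, then

$$4z'=(1+b)z+b(1-z),\qquad 4(1-z')=(3-b)z+(4-b)(1-z).$$

Hence $512\,a_n^*=L_n(a^*)$ for $n\ge1$, where

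$$L_n(a)=\begin{cases}
256\,a_{n-1} & 1\le n\le5,\\
8\,a_{n-6} & n\ge6,\ \text{the number is unchanged},\\
2(1+b)\,a_{n-6}+4b\,a_{n-5} & n\ge6\text{ even, the number is given digit }b,\\
(3-b)\,a_{n-7}+2(4-b)\,a_{n-6} & n\ge6\text{ odd, the number is given digit }b.
\end{cases}$$

Here "the number" is the one among $u,v,r$ to which position $n$ belongs, in step $\lfloor n/6\rfloor$. Put $L_0=0$. Finally, let

$$\begin{aligned}
\Phi_1(a)&=84\sum_{n=0}^N2^{\,n\bmod 6}a_n+2a_{N-5}+16a_{N-2}+96a_N,\\
\Phi_2(a)&=84\sum_{n=0}^N2^{\,n\bmod 6}a_n+4a_{N-4}+8a_{N-3}+96a_N .
\end{aligned}$$

**Proposition 1.** *If the word describes a solution, there are $1=a_0>\dots>a_N>0$ with $512a_n>L_n(a)$ for all $n$ and $\Phi_1(a),\Phi_2(a)<512$. Otherwise, every $a$ with $a_0=1$ and $512a_n\ge L_n(a)$ for all $n$ has $\max(\Phi_1(a),\Phi_2(a))>512$.*

*Proof.* At $a^*$, the first term of both forms equals $84\sum_{k=0}^K6\cdot64^{-k}=512-8\cdot64^{-K}$. The remaining terms of $\Phi_1$ give

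$$64^{-K}\bigl(4u_K+4(1-v_K)+6(1-r_K)\bigr),$$

and $6(1-r_K)=4-4^{-K}$. In $\Phi_2$ the roles of $u$ and $v$ are exchanged. Therefore

$$\Phi_{1,2}(a^*)=512+64^{-K}\bigl(\pm4(u_K-v_K)-4^{-K}\bigr).$$

For a solution, both values are below 512. Take $a_n=(1+\eta)^na_n^*$ with $\eta>0$ small. Since $L_n$ involves only earlier entries, $L_n(a)\le512a_n/(1+\eta)$. The other strict inequalities persist by continuity.

For a non-solution, one of the two values exceeds 512. All coefficients of the $L_n$ are nonnegative, so $a\ge a^*$ by induction on $n$. The coefficients of $\Phi_i$ are nonnegative too, so $\Phi_i(a)\ge\Phi_i(a^*)$. ∎

**Labels.** Take a trimmed finite automaton for $\mathcal L$. Replace each transition by a chain of six vertices, and put one more chain of six in front. This gives a finite graph whose vertices we call *labels*. It has an initial label $\ell_0$ and some accepting labels.

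A label $\ell$ carries its position $i(\ell)\in\{0,\dots,5\}$ in its chain and a vector $\lambda(\ell)\in\{0,\dots,256\}^7$. The paths $\ell_0\cdots\ell_N$ that end in an accepting label describe exactly the words of $\mathcal L$. Along such a path,

$$i(\ell_n)=n\bmod 6,\qquad L_n(a)=\sum_{j=1}^7\lambda_j(\ell_n)\,a_{n-j}.$$

**Tolls.** In the rest of this proof, an edge with no stated guard has guard $x\le1$. A *$w$-toll* is a chain of $w$ boxes mapped to $\mathit{Wait}_x$, in which the location preceding each box belongs to Tortoise. The location at the end belongs to Achilles. A 0-toll consists of that location alone.

Suppose a toll is entered with $x=1-a$. The delay before a box and the call to that box together take at most $a$. They take exactly $a$ if Tortoise never delays. So the toll takes at most $wa$, and Tortoise can make it take $wa$.

**Complete RTA.** The recursive component $\mathit{Gen}$ has, for each label $\ell$, an entry $en_\ell$ and a box $b_\ell$ mapped to $\mathit{Gen}$. It has an exit $ex_{\gamma,w}$ for each $\gamma\in\{0,84\}$ and $w=(w_0,\dots,w_7)\in\{0,\dots,256\}^8$. From $en_\ell$ an edge leads to a box mapped to $\mathit{Ask}$. The rest of the component is as follows.

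1. *Push.* After *go*, Achilles may move to the call port $(b_{\ell'},en_{\ell'})$ for any successor $\ell'$ of $\ell$.
2. *Finish.* If $\ell$ is accepting, he may instead take an edge with guard $x=1$ to a second $\mathit{Ask}$ box. Its two return ports lead to the exits $ex_{84,w}$ with $w=(96,0,16,0,0,2,0,0)$ and $w=(96,0,0,8,4,0,0,0)$.
3. *Audit.* After *check*, Achilles resets $x$, waits for a time $\tau\in[0,1]$ of his choice, and calls a third $\mathit{Ask}$ box. On *go*, he idles 512 and moves to $ex_{0,\mathbf 0}$. On *check*, a 512-toll leads to $ex_{0,(0,\lambda(\ell))}$.
4. *Unwind.* From the return port $(b_\ell,ex_{\gamma,w})$, a $(\gamma2^{i(\ell)}+w_0)$-toll leads to $ex_{\gamma,(w_1,\dots,w_7,0)}$.

The initial component calls $\mathit{Gen}$ at $en_{\ell_0}$ under the guard $x=0$. If the call returns through $ex_{\gamma,w}$, a $(\gamma+w_0)$-toll leads to the only final location.

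Suppose the pending calls to $\mathit{Gen}$ have labels $\ell_0,\dots,\ell_n$ and stored clock values $1-a_0,\dots,1-a_n$. Then $a_0=1$. The latest call was made at time at least $1-a_n$, with equality if Achilles is prompt.

If Achilles is prompt from then on and Tortoise takes every toll in full, the total duration is

$$\begin{array}{ll}
1+\Phi_1(a)\ \text{ or }\ 1+\Phi_2(a) & \text{after Finish, as Tortoise chooses},\\
513-a_n+\tau & \text{after Audit and }go,\\
513-a_n-511\tau+L_n(a) & \text{after Audit and }check.
\end{array}\tag{1}$$

These expressions are upper bounds whenever Achilles is prompt throughout, and lower bounds whenever Tortoise takes every toll in full.

**Correctness.** Suppose there is a solution. Achilles plays promptly, pushes the sequence given by Proposition 1, and finishes. In an audit he chooses $\tau=L_n(a)/512$, which is less than $a_n$. Both audit durations then equal $513-(a_n-\tau)$. So the duration is bounded by the maximum of finitely many numbers below 513.

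Suppose there is no solution. Tortoise takes every toll in full, and he starts an audit at the first $n$ with $L_n(a)>512a_n$.

- If $\tau>a_n$, he answers *go*, and the second line of (1) exceeds 513.
- If $\tau\le a_n$, he answers *check*, and the third line is at least $513-512a_n+L_n(a)>513$.

If no such $n$ occurs, either Achilles pushes forever and loses, or he finishes. In the latter case Proposition 1 lets Tortoise choose $i$ with $1+\Phi_i(a)>513$. ∎

### 4.2 Hierarchical Glitch-free RTA with Two Clocks

**Lemma 2.** *The time-bounded reachability game problem with $T=513$ is undecidable for hierarchical RTAs with two clocks, context bound 3, and all clocks passed by value.*

*Proof.* We reduce from the halting problem for two-counter machines [14], assuming that a zero counter is never decremented. The clocks are $x$ and $y$. In this proof an edge with no stated guard has guard $y=0$.

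At $(x,y)=(1-a,0)$, to *pay $w$* is to call $\mathit{Wait}_x$ $w$ times. This takes exactly $wa$. To *finish with $k$* is to idle $k$ and enter a final location.

For a clock $z$, let $z'$ be the other clock. The component $\mathit{Add}_z$ resets $z'$ under the guard $z\le1$, and then resets $z$ under the guard $z=1$. It then calls $\mathit{Wait}_{z'}$ twice, leaving each return port under the guard $z=0$. If entered with $z=c\le 1$, it takes at least $(1-c)+2c=1+c$, with equality if Achilles is prompt.

A run is *balanced at $a$ with offset $t_0$* if $(x,y)=(1-a,0)$ and the elapsed time is $t_0+2-2a$.

**Division.** For $3\le p\le77$ and $t_0\in\{0,2\}$, the module $\mathit{Div}_p$ is the following part of a component. It is entered balanced at $a$ with offset $t_0$.

1. Achilles moves to an $\mathit{Ask}$ box under the guard $x\le1$. Let $(x,y)=(1-a',a-a')$ at the call, and let $e\ge0$ be the time he spends inside.
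2. On *check*, he calls $\mathit{Add}_y$ twice and $\mathit{Add}_x$ $p-3$ times, under guards $x\le1$. He then finishes with $T-t_0-2p+2$. The duration is at least
$$t_0+2-2a+(a-a')+2(1+a-a')+(p-3)(2-a')+T-t_0-2p+2=T+a-pa',$$
with equality if he is prompt.
3. The return port *go* belongs to Tortoise. He resets $y$ under the guard $x\le1$, say when $x=1-a''$. Then $p-1$ is paid. The elapsed time is now $t_0+2-2a''-\sigma$, where $\sigma=a-pa''-e$.
4. Tortoise may *stop*: 2 is paid, and Achilles finishes with $T-t_0-2$. The least possible duration is $T-\sigma$.
5. Otherwise Achilles may stop: 2 is paid, he takes an edge with guard $y>0$, and he finishes with $T-t_0-2$. He can obtain exactly the durations greater than $T-\sigma$.
6. If neither player stops, the module ends.

**Proposition 2.** *Each player has a strategy in $\mathit{Div}_p$ under which either he wins or the module ends balanced at $a/p$.*

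*Proof.* Achilles chooses $a'=a/p$ and $e=0$. A check then meets the deadline. Otherwise $a''\le a'$, so $\sigma\ge0$, and a stop by Tortoise meets the deadline too. If $\sigma>0$, Achilles stops and wins. If $\sigma=0$, the run is balanced at $a/p$.

Tortoise checks, and wins, if $a'<a/p$. Otherwise he answers *go* and does not delay, so that $\sigma\le0$. If $\sigma<0$, he stops and wins. If $\sigma=0$, then $a''=a/p$ and $e=0$, and a stop by Achilles misses the deadline. ∎

**Simulating increments and decrements.** The main component uses offset 0 and starts balanced at 1. Incrementing and decrementing the first counter are simulated by $\mathit{Div}_3$ and $\mathit{Div}_5$. For the second counter we use $\mathit{Div}_7$ and $\mathit{Div}_{11}$. Thus $a=3^{-i_1}5^{-j_1}7^{-i_2}11^{-j_2}$ represents the counter values $c_1=i_1-j_1$ and $c_2=i_2-j_2$. The halting instruction is a final location.

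**Simulating zero checks.** Achilles announces the outcome, and Tortoise accepts it or objects. On an objection, 2 is paid, so that the elapsed time is exactly 2. A test component is then called. It resets $x$, which makes the run balanced at 1 with offset 2.

Achilles now goes through division modules, choosing their divisors according to his claim:

| Claim | Allowed sequences of divisors |
|---|---|
| $c_1=0$ | $\{15,7,11\}^*$ |
| $c_1>0$ | $3\,\{3,15,7,11\}^*$ |
| $c_2=0$ | $\{77,3,5\}^*$ |
| $c_2>0$ | $7\,\{7,77,3,5\}^*$ |

When he ends the sequence, balanced at some $b$, Tortoise chooses one of two continuations.

- Pay 1, return, pay 1, and finish with $T-4$. The least duration is $T+a-b$.
- Pay 3, return, call $\mathit{Add}_x$, and finish with $T-6$. The least duration is $T+b-a$.

By Proposition 2, Achilles wins after an objection exactly when some allowed sequence gives $b=a$. By unique factorization, this happens exactly when his claim is true.

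**Complete RTA.** Connect the modules according to the machine's instructions. If the machine halts, Achilles makes true claims and follows Proposition 2. Either he wins along the way, or he reaches the halting instruction by time 2.

If the machine does not halt, Tortoise follows Proposition 2 and objects to the first false claim. Either he wins along the way, or the simulation is faithful and never reaches a final location.

The longest chain of calls goes from the main component to a test component, then to $\mathit{Add}$, then to $\mathit{Wait}$. So contexts have length at most 3. ∎

Lemmas 1 and 2 prove Theorem 1.

## 5 Decidability with One Variable: Bounded Context RHA

We summarize a component by the time Achilles needs inside it, as a function of the variable and of the time he needs after each exit. The main step is to show that these functions have boundedly many affine pieces.

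### 5.1 Equations on a Unit Interval

A *ray* is a set $[c,\infty)$ or $(c,\infty)$ with $c\ge0$. It is coded by its *endpoint* $c$ and its *type*, closed or open. A tuple of ray-valued functions is *$(N,\Sigma)$-simple* if its domain splits into at most $N$ cells, on each of which every type is constant and every endpoint is affine with slope in $\Sigma$.

**Definition 1 (Local system).** A local system consists of:

- an interval $J=(k,k+1)$ with $k\in\mathbb N$;
- a finite set $I=I_0\uplus I_\exists\uplus I_\forall$;
- a rational $\rho_q>0$ for each *waiting* index $q\in I_\exists\cup I_\forall$;
- a semilinear ray-valued map $G_q(x,w,d)$ for each $q\in I$. Here $x\in J$, $w$ is an $I$-tuple of rays, and $d$ is a tuple of parameter rays.

Each $G_q$ must be monotone in $w$ under inclusion, must contain $(T,\infty)$, and must satisfy

$$\delta+G_q(x,w,d)\subseteq G_q(x,\delta+w,d)\qquad(\delta\ge0).\tag{2}$$

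With $y$ ranging over $J$, the equations of the system are

$$W_q(x)=\begin{cases}
G_q(x,W(x),d)&q\in I_0,\\
\bigcup_{y\ge x}\bigl(\rho_q(y-x)+G_q(y,W(y),d)\bigr)&q\in I_\exists,\\
\bigcap_{y\ge x}\bigl(\rho_q(y-x)+G_q(y,W(y),d)\bigr)&q\in I_\forall .
\end{cases}\tag{3}$$

The right-hand sides are monotone. They take values in the complete lattice of rays with endpoint at most $T+\sum_q\rho_q$. So a least solution exists.

**Lemma 3.** *For a local system one can compute $N$ and a finite $\Sigma\subset\mathbb Q$ such that, for every $d$, the least solution is $(N,\Sigma)$-simple.*

*Proof.* Fix $d$ and omit it from the notation. "Boundedly many" will mean at most a computable number independent of $d$. Let $n=|I|$, let $W$ be the least solution, and let $V_q(x)$ be the endpoint of $W_q(x)$.

**Endpoints.** A ray with endpoint $c$ lies between $[c+\delta,\infty)$ and $[c,\infty)$ for every $\delta>0$. By (2), the endpoint of $G_q(x,w)$ therefore depends only on the endpoints $v$ of $w$. Call it $g_q(x,v)$. The map $g$ is semilinear, monotone in $v$, has coordinates in $[0,T]$, and satisfies

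$$g(x,v+\delta)\le g(x,v)+\delta\qquad(\delta\ge0).\tag{4}$$

Here scalars are added to every coordinate. In particular, $g$ is 1-Lipschitz in $v$ for the maximum norm.

Taking endpoints in (3) gives an equation $V=\mathcal BV$, in which unions become infima and intersections become suprema. Moreover,

$$v\le\mathcal Bv\quad\text{implies}\quad v\le V,\tag{5}$$

because the closed rays with endpoints $v$ then form a pre-fixed point of (3), and so contain $W$.

For a waiting index $q$, put $U_q(x)=V_q(x)+\rho_qx$. Then $U_q(x)$ is the infimum (for $q\in I_\exists$) or the supremum (for $q\in I_\forall$), over $y\ge x$, of

$$\varphi_q(y)=\rho_qy+g_q(y,V(y)).$$

So $U_q$ is nondecreasing for $q\in I_\exists$ and nonincreasing for $q\in I_\forall$.

The map $g$ is jointly continuous except at boundedly many values of $x$. To see this, partition its domain into boundedly many relatively open polyhedra on which it is affine. Exclude every $x$ that is the whole projection of one of them. Each remaining point $(x,v)$ lies inside a segment along which $x$ varies and $g$ is affine. Together with the Lipschitz bound, this gives continuity at $(x,v)$.

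**A reference solution.** Let $S$ be a set of waiting indices. Suppose that on some interval each $U_q$ with $q\in S$ equals a constant $\kappa_q$. On that interval, let $R(x)$ be the greatest $v\in[0,\infty)^I$ with

$$v_q=\kappa_q-\rho_qx\quad(q\in S),\qquad v_q\le g_q(x,v)\quad(q\notin S).$$

By the Knaster–Tarski theorem, $R(x)$ exists and satisfies the inequalities with equality. It is semilinear in $(x,\kappa,d)$. Informally, $R$ is the value when no index outside $S$ may wait.

**Proposition 3.** *Let $J'\subseteq J$ be an open interval on which $g$ is continuous, $U_q=\kappa_q$ for all $q\in S$, and $R$ is affine. Then $J'$ can be cut at no more than $2n$ points so that, on each open piece, either $V=R$ or $U_q$ is constant for some waiting $q\notin S$.*

*Proof.* For waiting $q$, let $s_q$ be the slope of $R_q(x)+\rho_qx$. We show that the largest amounts by which $V$ lies below and above $R$ are convex functions of $x$.

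*Distance below $R$.* Let $D=I_\exists\setminus S$. Put $f_q=R_q-V_q$ and $m^-=\max(0,\max_{q\in D}f_q)$. Since $U_q$ is nondecreasing for $q\in D$,

$$f_q(y)-f_q(x)\le s_q(y-x)\qquad(q\in D,\ x\le y).\tag{6}$$

We use the following comparison. Let $\mu\ge0$ be affine with slope $s$ on $[\alpha,\beta]\subset J'$. Suppose each $q\in D$ satisfies one of these conditions:

- (i) $f_q\le\mu$ on $[\alpha,\beta]$;
- (ii) $s_q\ge s$ and $f_q(\beta)\le\mu(\beta)$.

Then $R-\mu\le V$ on $[\alpha,\beta]$.

To prove it, let $V'=\max(V,R-\mu)$ on $[\alpha,\beta]$ and $V'=V$ elsewhere. By (5), it suffices to show $V'\le\mathcal BV'$. On $[\alpha,\beta]$ we have $R\le V'+\mu$, so (4) gives

$$R_q(y)-\mu(y)\le g_q(y,V'(y))\qquad(q\notin S,\ y\in[\alpha,\beta]).\tag{7}$$

By monotonicity, only pairs $(q,x)$ with $V'_q(x)>V_q(x)$ need attention. For these, $q\notin S$. If $q\in I_0\cup I_\forall$, then (7) at $y=x$ suffices.

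If $q\in D$, then (i) fails, so (ii) holds. Hence $\psi(y)=R_q(y)-\mu(y)+\rho_qy$ is nondecreasing, and $\psi(\beta)\le U_q(\beta)$. The quantity $\rho_qy+g_q(y,V'(y))$ is at least $\psi(y)$ for $x\le y\le\beta$, by (7). It is at least $U_q(\beta)$ for $y>\beta$. In both cases it is at least $\psi(x)$. This proves the comparison.

We apply the comparison three times.

First, taking $\alpha=\beta$ gives $R-m^-\le V$.

Second, let $\mu$ be a chord of $m^-$. Indices with $s_q\ge s$ satisfy (ii), and the others satisfy (i) by (6). So $m^-$ lies below its chords. It is therefore convex, and hence continuous.

Third, let $m^-(y)>0$. The left limits $f_q(y-)$ exist, and $f_q(y)\le f_q(y-)\le m^-(y)$. Among the $q\in D$ with $f_q(y-)=m^-(y)$, choose one with the least $s_q$. Put $\mu(x)=m^-(y)+s_q(x-y)$. On a short interval $[\alpha,y]$ we have $\mu>0$, the indices just considered satisfy (ii), and all others satisfy (i). So $m^-\le\mu$ there. By (6), $f_q\ge\mu$ on $[\alpha,y)$. Thus, immediately to the left of $y$, the function $U_q$ is constant and $R_q-V_q=m^-$. In particular, $s_q$ is a subgradient of $m^-$ at $y$.

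*Distance above $R$.* Let $V^*\ge V$ be the coordinatewise upper semicontinuous envelope of $V$. Put $m^+=\max(0,\max_{q\in I}(V_q^*-R_q))$. Fix $x$ with $m^+(x)>0$, and call $q$ *extreme* if $V^*_q(x)-R_q(x)=m^+(x)$. No index in $S$ is extreme.

Some extreme $q$ has $V_q^*(x)>g_q(x,V^*(x))$. Suppose not. Choose $\delta\in(0,m^+(x))$ larger than $V^*_q(x)-R_q(x)$ for every non-extreme $q$. By (4), the vector $\max(R(x),V^*(x)-\delta)$ satisfies the conditions defining $R(x)$. It exceeds $R(x)$ in the extreme coordinates, a contradiction.

For this $q$, continuity and monotonicity of $g$ give a neighbourhood of $x$ on which $g_q(y,V(y))$ stays below $V_q^*(x)$ by a fixed margin. This forces $q\in I_\forall$, since all other indices have $V_q(y)\le g_q(y,V(y))$.

So there are a number $\theta$ and an open interval $O\ni x$ such that $\varphi_q\le\theta$ on $O$, while $U_q>\theta$ somewhere in $O$. The supremum of $\varphi_q$ to the right of $O$ then exceeds $\theta$, and it equals $U_q$ throughout $O$. Hence near $x$ the function $V_q-R_q$ is affine with slope $-s_q$, lies below $m^+$, and touches it at $x$.

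Where $m^+=0$, the zero function touches $m^+$ from below. So $m^+$ is upper semicontinuous and has a touching local affine minorant at every point. Such a function is convex. Otherwise, after subtracting a chord, it would have a positive maximum inside a compact interval. At the rightmost maximizer the minorant would be constant, so the maximum would persist further to the right.

*Conclusion.* Each of $m^-$ and $m^+$ is convex and has, at every point, a subgradient in a fixed set of at most $n+1$ numbers. So each is piecewise affine with at most $n$ breakpoints. Cut $J'$ at these points. On an open piece, each of the two functions is identically zero or everywhere positive. If both are zero, then $V=R$.

Suppose $m^->0$ on a piece. For a single $q\in D$, there are subintervals arbitrarily near the right end on which $U_q$ is constant and equal to $R_q+\rho_qx-m^-$. The latter function is affine, so it equals one constant $\kappa$ on the whole piece. We have $U_q\ge\kappa$ throughout, with equality arbitrarily near the right end. As $U_q$ is nondecreasing, $U_q=\kappa$ on the piece.

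Suppose $m^+>0$ on a piece. Since $m^+$ is affine there, each touching minorant coincides with it locally. The same argument applies to $R_q+\rho_qx+m^+$ and a nonincreasing $U_q\le\kappa$. ∎

**Counting the pieces.** Remove from $J$ the excluded values of $x$, and start with $S=\emptyset$. By Fact 1, each current interval splits into boundedly many cells on which $R$ is affine, with slopes from a computable finite set. Apply Proposition 3 to the open cells. On each resulting piece, either $V=R$, or we enlarge $S$ and repeat. After at most $n+1$ rounds, $V$ is affine on each of boundedly many cells, with slopes in a computable finite set $\Sigma$.

**Types.** For $e\in\{0,1\}^I$, let $V^e(x)$ be the tuple of rays with endpoints $V(x)$, closed exactly where $e_q=1$. Let $\Gamma_q(x,e)$ be the truth value of $V_q(x)\in G_q(x,V^e(x))$. Apply Fact 1 with the intercepts of $V$ as further parameters. This refines the cells into boundedly many on which every $\Gamma_q(\cdot,e)$ is constant.

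For $E:J\to\{0,1\}^I$, the rays $V^{E(x)}(x)$ solve (3) exactly when

$$E_q(x)=\begin{cases}
\Gamma_q(x,E(x))&q\in I_0,\\
\bigvee_{y\ge x,\ U_q(y)=U_q(x)}\Gamma_q(y,E(y))&q\in I_\exists,\\
\bigwedge_{y\ge x,\ U_q(y)=U_q(x)}\Gamma_q(y,E(y))&q\in I_\forall .
\end{cases}$$

Indeed, the endpoints already agree. A term of (3) with $U_q(y)\ne U_q(x)$ never contains $V_q(x)$ if $q\in I_\exists$, and always contains it if $q\in I_\forall$. So the types of $W$ form the least solution of this Boolean system.

Each $U_q$ is monotone on $J$ and affine on every cell. Hence the Boolean system is invariant under every increasing bijection of $J$ that fixes the cut points. Its least solution is invariant too, and is therefore constant on each cell. ∎

### 5.2 Summaries of Components

Given a context bound, we make the RHA hierarchical by taking one copy of each component for each depth. We then inline every call by reference. The call ports and exits of an inlined call become locations of Achilles with rate 0. Waiting there only wastes his time, so the game is unchanged. All remaining boxes pass the variable by value.

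A *budget set* is the intersection of a ray with $[0,T]$. Let $H$ be a component with exits $ex_1,\dots,ex_m$, and let $C=(C_1,\dots,C_m)$ be budget sets. Define $W^H_C(q,x)$ as the set of $\beta\in[0,T]$ for which Achilles, starting at $(q,x)$ with the empty context, can force one of two outcomes:

- a visit to $F$ within time $\beta$; or
- a visit to some $ex_j$, with the empty context, at a time $t$ with $\beta-t\in C_j$.

The set is empty if $x$ violates the invariant of $q$.

**Lemma 4.** *For every component $H$ and location $q$, the relation $\beta\in W_C^H(q,x)$ is effectively semilinear in $(\beta,x,C)$.*

*Proof.* We use induction along the call graph.

**Equations.** The family $W^H_C$ is the least solution of the following equations. The first applicable case is used, and all sets are intersected with $[0,T]$.

1. $W(q,x)=\emptyset$ if $x$ violates the invariant of $q$.
2. $W(q,x)=[0,T]$ if $q\in F$.
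3. $W(ex_j,x)=C_j$.
4. If $b$ is mapped to $H'$, then $W((b,en),x)=W^{H'}_{C'}(en,x)$, where $C'_j=W((b,ex'_j),x)$.
5. $W(q,x)=\emptyset$ if there is no move.
6. Otherwise $W(q,x)$ is the union (for Achilles) or the intersection (for Tortoise) of the sets $t+W(q',x')$, over all moves of duration $t$ to $(q',x')$.

Equation 4 holds because the return restores $x$. To see minimality, extend any solution to configurations with a nonempty context. If the oldest pending call is $(b,x)$, use the winning budgets of the callee's game with exit sets $W((b,ex'_j),x)$. The extension contains the targets and is closed under controllable predecessors. So it contains all winning pairs.

**Shape of the least solution.** Let $M\in\mathbb N$ bound all constants of the RHA. On $(M,\infty)$ the sets $W_C^H(q,x)$ do not depend on $x$.

Consider $J=(k,k+1)$ with $k<M$, and fix the unknowns outside $J$ at their true values. The restriction of $W^H_C$ to $J$ is the least solution of the remaining equations. Otherwise a smaller one could be glued to the outside values, giving a smaller pre-fixed point of the whole system.

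Every guard and invariant has a constant truth value on $J$. The remaining equations therefore give a local system, in which $(T,\infty)$ is added to every $G_q$ and to every parameter.

- Cases 1–5 give indices in $I_0$. In case 4, semilinearity holds by induction, and monotonicity is clear. Property (2) holds because the same strategy, with $\delta$ more time, reaches the exits with $\delta$ more time left.
- A location of rate 0 also gives an index in $I_0$. Achilles loses nothing by moving at once, so he gets the union over his enabled edges. Tortoise can wait beyond the deadline, so his locations have $G_q=(T,\infty)$.
- A location of rate $r>0$ gives an index in $I_\exists$ or $I_\forall$, according to its owner, with $\rho_q=1/r$. Here $G_q(y,w,d)$ is the union or intersection of the following terms:
  - $w_{q'}$, for each enabled edge to $q'$ without a reset;
  - the parameter $W(q',0)$, for each enabled edge to $q'$ with a reset;
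  - $\rho_q(k+1-y)+d_q$, if some move from $q$ takes its edge at a value $x'\ge k+1$.

The parameter $d_q$ is the union or intersection, over these later moves, of $\rho_q(x'-k-1)+W(\text{target})$. The sets $C_j$ are parameters as well.

Whether a number $\beta\le T$ belongs to a right-hand side of (3) depends only on the parts of the unknown rays in $[0,T]$. So the transfinite fixed-point iterations of the two systems agree on $[0,T]$ at every stage. Lemma 3 now gives $N$ and $\Sigma$, independent of $C$, such that $W^H_C$ is the intersection with $[0,T]$ of an $(N,\Sigma)$-simple family on $[0,\infty)$.

**Definability.** An $(N,\Sigma)$-simple family is described by finitely many discrete choices and a fixed number of reals, namely its cut points and intercepts. The statement that it solves equations 1–6 is a first-order condition on these reals and $C$. For equation 4 this uses the induction hypothesis.

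The least solution is among the simple solutions. So $\beta\in W^H_C(q,x)$ holds exactly when every simple solution contains $\beta$ at $(q,x)$. This is a formula of $(\mathbb R,+,<,1)$ that we can construct. ∎

*Proof of Theorem 2.* Apply Lemma 4 to the initial node, with $x=0$ and every $C_j$ empty. Quantifier elimination computes the set of $\beta\in[0,T]$ within which Achilles wins. This set is upward closed in $[0,T]$ and defined without parameters, so it is an interval with rational endpoints. It remains to test whether it contains $T$. ∎

## 6 Conclusion

For recursive timed games, a time bound can itself cause undecidability, and one clock passed by value suffices. Among glitch-free RTAs, classified by number of clocks and boundedness of recursion, time-bounded games are decidable with one clock and a given depth bound. They become undecidable as soon as either restriction is dropped.

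We have not analysed the complexity of the decision procedure. Our reductions also depend on arbitrarily small margins, so they leave open whether the optimal time of a one-clock recursive game can be approximated. Approximation is possible for time-bounded weighted timed games without recursion [19].
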